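\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\half}{\tfrac12}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Saddle functions, $r_L$--density and removable critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Simons and Wang used $r_L$--density to extend Rockafellar's theorem on subdifferentials to nonconvex functions. We prove that the corresponding statement for locally Lipschitz saddle functions on a product of two Banach spaces holds if, and only if, one of the spaces is finite dimensional. Otherwise it fails for a bounded Lipschitz $C^\infty$ function. In Hilbert spaces, we deduce that a nondegenerate critical point of infinite index and coindex of a $C^2$ function can be removed by a $C^1$--small local perturbation, leaving the gradient {\em bounded away from zero} near that point. We also determine the quadratic functions on a Hilbert space all of whose Lipschitz perturbations have $r_L$--dense Clarke subdifferentials. Finally, we answer a question of Simons and Wang: the converse of their approximate Minty theorem holds exactly when the duality mapping is a bi-Lipschitz bijection.
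\end{abstract}

\section{Introduction}

This paper determines when the approximate Minty theorem of Simons and Wang \cite{SW} survives the passage from minimization to minimax problems.

Let $E$ be a real Banach space with dual $E^*$, let $j:=\half\|\cdot\|^2$, and let $J:=\partial j$ be the duality mapping. For $(z,z^*)\in E\times E^*$, put
$$r_L(z,z^*):=\half\|z\|^2+\half\|z^*\|^2+\scal{z}{z^*}=j(z)+j^*(z^*)+\scal{z}{z^*}.$$

\begin{definition}[See \cite{SW}]
A set $A\subseteq E\times E^*$ is {\em $r_L$--dense} if, for each $b\in E\times E^*$, there is a sequence $(a_n)$ in $A$ with $r_L(a_n-b)\to0$. It is {\em stably $r_L$--dense} if these sequences can be taken bounded. A function $f$ on $E$ has {\em insignificant downside} if $f\ge-\alpha\|\cdot\|^2-\beta\|\cdot\|-\gamma$ for some real $\alpha,\beta,\gamma$ with $\alpha<\half$.
\end{definition}

By \cite[Theorem 3.2]{SW}, every weak subdifferential of a proper lower semicontinuous function with insignificant downside has a stably $r_L$--dense graph. (See Lassonde \cite{Las} for a related result.) Closed $r_L$--dense monotone sets are maximally monotone, so this is a nonconvex form of Rockafellar's theorem on subdifferentials \cite{R1}. For later work on $r_L$--density, now called {\em quasidensity}, see \cite{S1,S2}.

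The other classical source of maximally monotone multifunctions, also due to Rockafellar \cite{R2}, is the class of convex--concave functions. His construction makes sense without convexity.

\begin{definition}\label{d:saddle}
Let $X$ and $Y$ be real Banach spaces, and give $E=X\times Y$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. On any product of two spaces, write $\sigma(x,y):=(x,-y)$. The {\em saddle multifunction} of a locally Lipschitz function $K\colon E\to\RR$ is
$$S_K:=\sigma\,\partial K\colon E\rightrightarrows E^*,$$
where $\partial$ is the Clarke subdifferential. So $S_K=(K'_x,-K'_y)$ if $K$ is $C^1$. We call $K$ {\em moderate} if all the functions $K(\cdot,y)$ and $-K(x,\cdot)$ have insignificant downside.
\end{definition}

Lipschitz functions are moderate, and so are locally Lipschitz convex--concave functions. The analog of \cite[Theorem 3.2]{SW} would say that $\gra S_K$ is $r_L$--dense for every moderate $K$. Our main result, Theorem~\ref{t:main}, is that {\em this is true exactly when $X$ or $Y$ is finite dimensional}. In every other case there is a counterexample that is bounded, Lipschitz and $C^\infty$, so the failure has nothing to do with nonsmoothness. In Hilbert spaces, the counterexample can have bounded support and bounded derivatives of all orders.

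The positive half, in Section~\ref{s:finite}, is a standard linking argument. The new part is the negative half, which rests on a flow constructed in Section~\ref{s:flow}. In Section~\ref{s:hilbert}, we use it to remove compact sets of strongly indefinite critical points in Hilbert spaces, under a Palais--Smale type condition (Theorem~\ref{t:remove}). We also extend the discussion of $-\lambda x^2$ in \cite[Example 3.5]{SW} to a classification of continuous quadratic forms on Hilbert spaces (Theorem~\ref{t:quad}). Section~\ref{s:converse}, which is independent of the rest, answers the question in \cite[Remark 4.3]{SW}.

Some comments on earlier work are in order. Rabinowitz's saddle point theorem \cite{Rab} needs one finite dimensional factor. Benci--Rabinowitz \cite{BR} and Kryszewski--Szulkin \cite{KS} allow two infinite dimensional factors, but assume that the nonlinearity is compact or weakly continuous. It is well known that critical points of infinite index and coindex are invisible to homotopy, and Abbondandolo--Majer \cite{AM} showed that their relative indices can be prescribed by changing the metric. Functions can also be approximated by functions with no {\em exact} critical points \cite{AC2,AJ,GB}. Those approximation results apply equally at minima, where Ekeland's principle rules out any positive lower bound for the gradient. Such a lower bound is what we need here, and we have not found it in the literature.

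We build on the existence of Lipschitz maps without approximate fixed points, due to Benyamini--Sternfeld \cite{BS} and Lin--Sternfeld \cite{LS}; see \cite{AC1} for smooth versions. Our way of passing such a map between two factors is modeled on a trick of Klee \cite{Klee}.

We use the following properties of $\partial$ from \cite[Chapter 2]{Cl}. The set $\partial g(z)$ is convex and weak$^*$ compact, and its support function $g^\circ(z;v)$ is upper semicontinuous. Also $\partial(-g)=-\partial g$, the sum and product rules hold as inclusions, and $\partial$ has its usual meaning for $C^1$ functions and continuous convex functions. Throughout, $\theta\colon\RR\to[0,1]$ is a fixed nondecreasing $C^\infty$ function with
$$\theta(t)=0\ \hbox{ for }t\le\half\qquad\hbox{and}\qquad\theta(t)=1\ \hbox{ for }t\ge1.$$

\section{Saddle functions with a finite dimensional variable}\label{s:finite}

The following lemma is Rabinowitz's theorem in the nonsmooth setting of Chang \cite{Ch}, with the weight introduced by Cerami \cite{Ce}. We include the short proof.

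\begin{lemma}\label{l:link}
Let $E=X\times Y$ with $\dim Y<\infty$. Let $g\colon E\to\RR$ be locally Lipschitz, bounded below on $X\times\{0\}$, and such that $g(0,y)\to-\infty$ as $\|y\|\to\infty$. Then
$$\inf_{(z,z^*)\in\gra\partial g}(1+\|z\|)\|z^*\|=0.$$
\end{lemma}

\begin{proof}
Suppose that the infimum exceeds some $c>0$. By the minimax theorem, for each $z$ there is $v$ with $\|v\|<1+\|z\|$ and $g^\circ(z;v)<-c$. These inequalities persist near $z$ and are convex in $v$. So a partition of unity gives a locally Lipschitz vector field that satisfies them everywhere. Its flow $\Phi_t$ exists for all $t\ge0$, and $g(\Phi_tz)\le g(z)-ct$.

Let $m:=\inf g(\cdot,0)$. Choose a closed ball $D\subseteq Y$ centered at $0$ such that $g(0,\cdot)<m$ on its boundary. For $y$ in that boundary, the $Y$--component of $\Phi_t(0,y)$ never vanishes. By the homotopy invariance of the Brouwer degree, for each $t$ it vanishes for some $y\in D$. (This is trivial if $Y=\{0\}$.) Hence $m\le\max_Dg(0,\cdot)-ct$ for all $t\ge0$, which is impossible.
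\end{proof}

\begin{theorem}\label{t:finite}
Let $X$ or $Y$ be finite dimensional and $K$ be moderate. Then $\gra S_K$ is $r_L$--dense. If $K$ is Lipschitz then $\gra S_K$ is stably $r_L$--dense.
\end{theorem}

\begin{proof}
After exchanging the variables and replacing $K$ by $-K$ if necessary, we have $\dim Y<\infty$. The set $\gra S_K-(w,w^*)$ is the graph of the saddle multifunction of the moderate function $K(\cdot+w)-\sigma w^*$. So it is enough to prove that $\inf_{\gra S_K}r_L=0$.

Lemma~\ref{l:link} applies to $g(x,y):=K(x,y)+\half\|x\|^2-\half\|y\|^2$, and $\sigma\partial g\subseteq S_K+J$. Thus, given $\eps>0$, there are $(z,s^*)\in\gra S_K$ and $t^*\in J(z)$ such that $e^*:=s^*+t^*$ satisfies $(1+\|z\|)\|e^*\|\le\eps$. As in \cite{SW},
$$r_L(z,s^*)\le\half\|z\|^2+\half(\|z\|+\|e^*\|)^2-\|z\|^2+\|z\|\|e^*\|\le2\eps+\half\eps^2.$$
If $K$ is Lipschitz then $s^*$ stays bounded as $\eps\to0$, and so does $\|z\|=\|t^*\|$.
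\end{proof}

\section{A flow that leaves every ball}\label{s:flow}

In this section, $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell^1$ and $\ell^2$ norms. Any countably infinite set may serve as the index set of $c_0$. In particular, $c_0\times c_0$ is a copy of $c_0$.

\begin{definition}
A map from $c_0$ into $\RR$ or $c_0$ is {\em tame} if it is Lipschitz and $C^\infty$, and each of its derivatives is bounded on each set $\{u\mid\|u\|_2\le r\}$. The derivatives are measured with the supremum norm.
\end{definition}

The last condition is needed only for our results in Hilbert spaces. Note that a map into $c_0$ is tame if its coordinates are tame with common bounds and, near each point, all but finitely many of them vanish.

Our cut-off functions come from Kuiper's smooth norm on $c_0$ (see \cite{BF}). Write $C:=1/\int_0^1\theta$.

\begin{lemma}\label{l:cut}
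For each $n\ge1$ there is a tame function $b_n\colon c_0\to[0,1]$, unaffected by the insertion or deletion of zero coordinates, such that
\begin{enumerate}
\item[\rm(i)] $b_n(u)=0$ if $\sum_{|u_k|\ge1}|u_k|\ge n$;
\item[\rm(ii)] $b_n(u)=1$ if $\sum_k(|u_k|-\frac14)^+\le n/(2C)$.
\end{enumerate}
In particular, $b_n$ has bounded support, and $b_1(u)=0$ if $\|u\|\ge1$.
\end{lemma}

\begin{proof}
Let $m(t):=C\int_0^{|t|}\theta$. This function is even, convex and $C^\infty$. Moreover $m(t)\le C(|t|-\half)^+$ for all $t$, and $m(t)\ge|t|$ for $|t|\ge1$. The Minkowski functional $N$ of $\{u\mid\sum_km(u_k)\le n\}$ is a norm on $c_0$, and $N\le2\|\cdot\|$. Put $b_n:=1-\theta\circ N$, which is Lipschitz. In case (i), $\sum m(u_k)\ge n$, so $N(u)\ge1$. In case (ii), $\sum m(2u_k)\le n$, so $N(u)\le\half$.

The function $b_n$ is constant near $u$ unless $\half\le N(u)\le1$. Near such a point, $s=N(u)$ is determined by the equation $\sum_km(u_k/s)=n$. Only the finitely many indices with $|u_k|\ge\frac14$ contribute, and the $s$--derivative of the sum is at most $-n/s\le-1$. By the implicit function theorem, $b_n$ is $C^\infty$. If $\|u\|_2\le r$ then at most $16r^2$ indices contribute, and implicit differentiation bounds each derivative in terms of $r$ and $n$.
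\end{proof}

Next we give an explicit map of Lin--Sternfeld type.

\begin{lemma}\label{l:F}
There is a tame map $F\colon c_0\to c_0$ with
$$\|F(u)\|\le3\ \hbox{ and }\ \|F(u)\|_1\le9\ \hbox{ for all }u,\qquad\delta:=\inf_{u\in c_0}\|u-F(u)\|\in\,]0,1].$$
\end{lemma}

\begin{proof}
For $u=(u_k)_{k\ge1}$, set $u_0:=1$ and, for $k\ge1$,
$$F_k(u):=\big[\theta(u_{k-1})+\theta(2u_k)+\theta(4u_{k+1})\big]\,b_1(8u_{k+2},8u_{k+3},\dots).$$
Let $l\ge0$ be the last index with $|u_l|\ge\frac18$. The second factor vanishes if $k\le l-2$, and the first vanishes if $k\ge l+2$. So $F(u)$ is supported on three consecutive indices, and its entries lie in $[0,3]$. Since $l$ is locally bounded, $F$ is tame. Also $\delta\le\|F(0)\|=1$.

Suppose that $F(u)=u$, and let $i\ge0$ be the last index with $u_i\ne0$. The second factor in $F_k(u)$ is $1$ for $k\ge i-1$. The equation with $k=i+1$ reads $\theta(u_i)=0$, so $u_i<1$ and $i\ge1$. The equation with $k=i$ reads
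\begin{equation}\label{e:fix}
u_i=\theta(u_{i-1})+\theta(2u_i),
\end{equation}
so $u_{i-1}<1$ and $i\ge2$. The equation with $k=i-1$ now gives
$$1>u_{i-1}\ge\theta(2u_{i-1})+\theta(4u_i).$$
Hence $u_{i-1}<\half$ and $u_i<\frac14$, and \eqref{e:fix} yields $u_i=0$. This contradiction shows that $F$ has no fixed point.

Now suppose that $\|u^n-F(u^n)\|\to0$, and let $w^n:=F(u^n)$. Since $F$ is Lipschitz, $\|w^n-F(w^n)\|\to0$. If $w$ is supported on $\{k,k+1,k+2\}$ with $k\ge3$, then shifting these entries to $\{3,4,5\}$ does not change $\|w-F(w)\|$. Indeed, $F_1(w)=b_1(8w)$ is unchanged, and the other nonzero entries of $F(w)$ shift with $w$. So we may assume that all the $w^n$ lie in the compact set $[0,3]^5\times\{0\}$. A cluster point is then a fixed point of $F$, which is impossible.
\end{proof}

The next theorem is the heart of the paper. It says that a bounded perturbation of the linear saddle $\dot z=\sigma z$ can make every orbit leave every ball in uniformly bounded time.

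\begin{theorem}\label{t:flow}
There is a tame map $G\colon c_0\times c_0\to c_0\times c_0$ with $M:=\sup_z\|G(z)\|_1<\infty$ and the following property. For each $R>0$, the total time that a solution of
\begin{equation}\label{e:flow}
\dot z=\sigma z+G(z)
\end{equation}
spends in $\{z\mid\|z\|\le R\}$ is bounded independently of the solution.
\end{theorem}

\begin{proof}
{\em Step 1: the equations.} Let $F$ and $\delta$ be as in Lemma~\ref{l:F}, and let $\ell$ be a Lipschitz constant of $F$. Put
$$\eta:=\frac{\delta}{30(1+\ell)},\qquad\tau:=\frac{\delta\eta}{8\pi},\qquad\kappa:=\frac\tau7\int_0^\pi\theta(\sin s)\,ds>0,$$
and choose $\lambda>0$ with $12e^{-\lambda\kappa}\le\delta/4$. Define
$$w_\pm(s):=\theta\big(\pm\sin(s/\tau)\big)\qquad\hbox{and}\qquad p(s):=s\,\theta(|s|/\tau).$$
These three functions vanish for $|s|\le\tau/2$. Also $p(s)=s$ for $|s|\ge\tau$, and $|p(s)-s|\le\tau$ for all $s$. We apply $p$ to sequences coordinatewise. For any family $a=(a_i)$ in $c_0$, let $\Lambda(a):=\sum_i(|a_i|-\tau/8)^+$. Set
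$$\Lambda_0:=9+216\lambda/\tau+432\lambda^2/\tau.$$
By Lemma~\ref{l:cut}(ii), we can fix $n$ so large that $\chi(z):=b_n(2z/\tau)$ equals $1$ whenever $\Lambda(z)\le\Lambda_0$.

Relabel the coordinates so that a point of the first factor is a sequence $u=(u^k)_{k\ge1}$ of blocks $u^k\in c_0$. Similarly, write a point of the second factor as $(\xi,v)$, where $\xi\in c_0$ and $v=(v^k)_{k\ge1}$ is a sequence of blocks. With $z=(u,(\xi,v))$, define $G$ so that \eqref{e:flow} becomes
\begin{align}
\dot\xi&=-\xi+F(\xi),\label{e:xi}\\
\dot v^k&=-v^k+\lambda\chi(z)\,w_-(\xi_k)\big(F(u^k)-p(v^k)\big),\label{e:v}\\
\dot u^k&=u^k+\lambda\chi(z)\,w_+(\xi_k)\big(p(u^k)-p(v^k)\big).\label{e:u}
\end{align}
The idea is that $\xi$ can never come to rest, so some coordinate $\xi_k$ switches on $w_-$ and then $w_+$. First $v^k$ is pulled toward $F(u^k)$, and then $u^k$ is pushed away from $v^k$. The orbit could stay bounded only if $u^k$ were close to $F(u^k)$.

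The coordinates of $G$ are tame with common bounds, because $\chi$ has bounded support. Near each point, all but finitely many of them vanish. So $G$ is tame. If $\chi(z)\ne0$ then $\sum_{|z_i|\ge\tau/2}|z_i|<n\tau/2$, by Lemma~\ref{l:cut}(i). In particular, $w_\pm(\xi_k)\ne0$ for fewer than $n$ values of $k$. Consequently $\|G(z)\|_1\le9+\lambda(9n+n\tau)$ for all $z$.

We may assume that $R\ge\max(M,1)$. The condition $\|(\xi,v)\|\le R$ is then preserved as time increases, and the condition $\|u\|\le R$ is preserved as time decreases. So the times at which $\|z\|\le R$ form an interval. Choose $T>0$ with $Re^{-T}\le\tau/8$. It is enough to derive a contradiction from
\begin{equation}\label{e:stay}
\|z(t)\|\le R\quad\hbox{for all }|t|\le3T+1.
\end{equation}

{\em Step 2: bounds that do not depend on $R$.} Suppose that a family $a=(a_i)$ satisfies $\dot a_i=-\mu_i(t)a_i+h_i(t)$ with $\mu_i\ge1$, and that $\|a(t-T)\|\le R$. Then
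$$|a_i(t)|\le\tau/8+\int_{t-T}^te^{s-t}|h_i(s)|\,ds,\quad\hbox{and so}\quad\Lambda(a(t))\le\sup_{[t-T,t]}\|h\|_1.$$
We use this three times on the interval in \eqref{e:stay}. Applied to \eqref{e:xi}, it gives $\|\xi\|\le4$ and $\Lambda(\xi)\le9$ for $t\ge-2T-1$. At these times, $|\xi_k|>\tau/2$ for at most $24/\tau$ values of $k$. Since $p(s)$ is a nonnegative multiple of $s$, the estimate also applies to \eqref{e:v}, and gives $\Lambda(v)\le216\lambda/\tau$ for $t\ge-T-1$. Finally, $\|p(v)\|_1\le2\Lambda(v)$, so \eqref{e:u} with time reversed gives $\Lambda(u)\le432\lambda^2/\tau$ on $[-T-1,2T+1]$. Therefore
$$\chi(z(t))=1\quad\hbox{for }-T-1\le t\le2T+1.$$
On this interval, a coordinate $a$ of $v$ satisfies $\frac d{dt}|a|\le-|a|$ whenever $|a|>3$. In view of \eqref{e:stay}, $\|v\|\le3$ on $[-1,2T+1]$. On the latter interval, a coordinate $a$ of $u$ satisfies $\frac d{dt}|a|\ge|a|$ whenever $|a|>3$. So \eqref{e:stay} also gives $\|u\|\le3$ on $[-1,T+1]$. In summary,
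\begin{equation}\label{e:bounds}
\chi(z)=1,\quad\|\xi\|\le4,\quad\|u\|\le3\quad\hbox{and}\quad\|v\|\le3\quad\hbox{on }[0,1].
\end{equation}

{\em Step 3: a switch occurs.} By Lemma~\ref{l:F}, there is $k$ with $|\dot\xi_k(0)|\ge\delta$. On $[0,\eta]$ we have $\|\dot\xi\|\le7$, and hence
$$\|\dot\xi(t)-\dot\xi(0)\|\le7(1+\ell)\eta\le\delta/2.$$
Thus $\xi_k/\tau$ moves strictly monotonically through an interval of length at least $\delta\eta/(2\tau)=4\pi$. So there are times $0\le t_-<t_0<t_+\le\eta$ at which $\xi_k/\tau$ takes three consecutive values in $\pi\mathbb Z$, with $\sin(\xi_k/\tau)\le0$ on $[t_-,t_0]$ and $\sin(\xi_k/\tau)\ge0$ on $[t_0,t_+]$. Abbreviate $w_\pm(\xi_k(t))$ to $w_\pm$. Since $|\dot\xi_k|\le7$,
$$\int_{t_-}^{t_0}w_-\,dt\ge\kappa\qquad\hbox{and}\qquad\int_{t_0}^{t_+}w_+\,dt\ge\kappa.$$

{\em Step 4: the contradiction.} Let $\bar u:=u^k(t_0)$ and $\bar v:=v^k(t_0)$. On $[t_-,t_0]$ we have $w_+=0$, so $\|u^k-\bar u\|\le3\eta$ by \eqref{e:u} and \eqref{e:bounds}. By \eqref{e:v}, $d:=v^k-F(\bar u)$ satisfies
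$$\dot d=-\lambda w_-d+\lambda w_-\rho-v^k,\qquad\hbox{where }\|\rho\|\le3\ell\eta+\tau.$$
Since $\|d(t_-)\|\le6$, variation of constants gives
$$\|\bar v-F(\bar u)\|\le6e^{-\lambda\kappa}+(3\ell\eta+\tau)+3\eta.$$
On $[t_0,t_+]$ we have $w_-=0$, so $\|v^k-\bar v\|\le3\eta$. By \eqref{e:u}, $d:=u^k-\bar v$ satisfies
$$\dot d=\lambda w_+d+\lambda w_+\rho+u^k,\qquad\hbox{where }\|\rho\|\le3\eta+2\tau.$$
Since $\|d(t_+)\|\le6$, integrating backward from $t_+$ gives
$$\|\bar u-\bar v\|\le6e^{-\lambda\kappa}+(3\eta+2\tau)+3\eta.$$
Adding the two estimates,
$$\|\bar u-F(\bar u)\|\le12e^{-\lambda\kappa}+(3\ell+9)\eta+3\tau\le\tfrac14\delta+\tfrac3{10}\delta+\tfrac14\delta<\delta,$$
contrary to the definition of $\delta$.
\end{proof}

We turn this flow into a function by the familiar device of averaging along orbits.

\begin{corollary}\label{c:psi}
For all $R,\eps>0$ there is a bounded tame function $\psi$ on $c_0\times c_0$ such that $\psi'(z)\big(\sigma z+G(z)\big)$ is at least $1-\eps$ if $\|z\|\le R$, and at least $-\eps$ for all $z$.
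\end{corollary}

\begin{proof}
Let $\Phi_t$ be the flow of \eqref{e:flow} and $\beta(z):=b_1(z/(4R))$. Then $\beta(z)=1$ if $\|z\|\le R$, and $\beta(z)=0$ if $\|z\|\ge4R$. For $s>0$, put
$$\psi(z):=-\int_0^s(1-t/s)\,\beta(\Phi_tz)\,dt.$$
This function is bounded, Lipschitz and $C^\infty$. Integration by parts gives
$$\psi'(z)\big(\sigma z+G(z)\big)=\beta(z)-\frac1s\int_0^s\beta(\Phi_tz)\,dt.$$
By Theorem~\ref{t:flow}, the average on the right is at most $\eps$ for all $z$ once $s$ is large. Finally, $\|\Phi_tz\|_2\le e^s(\|z\|_2+M)$ for $0\le t\le s$. Since $G$ is tame, Gronwall's inequality applied to the variational equations bounds each derivative of $\Phi_t$ uniformly for $\|z\|_2\le r$ and $0\le t\le s$. So $\psi$ is tame.
\end{proof}

\section{The $r_L$--density of saddle multifunctions}\label{s:main}

We transfer Corollary~\ref{c:psi} to arbitrary Banach spaces by means of the following classical theorem. See \cite[Chapter XII]{Di}.

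\begin{fact}[Josefson--Nissenzweig]\label{f:JN}
The dual of an infinite dimensional Banach space contains a weak$^*$ null sequence of vectors of norm one.
\end{fact}

We need it in the following standard form.

\begin{lemma}\label{l:JN}
If $X$ is infinite dimensional then there are bounded linear maps $I\colon\ell^1\to X$ and $P\colon X\to c_0$ such that $PI$ is the inclusion of $\ell^1$ in $c_0$.
\end{lemma}

\begin{proof}
Let $(x_n^*)$ be as in Fact~\ref{f:JN}. Suppose that biorthogonal pairs $(e_i,e_i^*)$ have been chosen for $i<k$, and let $Q:=\sum_{i<k}\scal{\cdot}{e_i^*}e_i$. Then $\|x_n^*\circ Q\|\to0$. The norm $d_n$ of $x_n^*$ on $\ker Q$ is the distance from $x_n^*$ to the span of the $e_i^*$. If $d_n\to d$ along a subsequence then the nearest points have a cluster point $f^*$. By weak$^*$ lower semicontinuity, $\|f^*\|\le d$, and so $1\le2d$.

We can therefore choose $n\ge k$ with $\|x_n^*\circ Q\|\le1/k$ and $d_n>1/3$. Take $e_k\in\ker Q$ with $\|e_k\|\le3$ and $\scal{e_k}{x_n^*}=1$, and let $e_k^*:=x_n^*-x_n^*\circ Q$. The resulting system is bounded and biorthogonal, and $(e_k^*)$ is weak$^*$ null. Put $Ia:=\sum a_ke_k$ and $Px:=(\scal{x}{e_k^*})_k$.
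\end{proof}

For the rest of this section, $E=X\times Y$ as in Definition~\ref{d:saddle}. We consider three classes of functions on $E$:
\begin{enumerate}
\item[(A)] bounded Lipschitz $C^\infty$ functions;
\item[(B)] Lipschitz functions with bounded support;
\item[(C)] $C^\infty$ functions with bounded support and bounded derivatives of all orders.
\end{enumerate}

\begin{lemma}\label{l:test}
Let $X$ and $Y$ be infinite dimensional, $R>0$ and $0<\eps\le1$. Then there are a map $W\colon E\to E$ and a function $K$ of class {\rm(A)} such that, for all $(z,s^*)\in\gra S_K$,
$$\|W(z)-z\|\le1,\qquad\scal{W(z)}{s^*}\ge-\eps,\qquad\hbox{and}\qquad\scal{W(z)}{s^*}\ge1\ \hbox{ if }\|z\|\le R.$$
The same is true with class {\rm(B)} and, if $X$ and $Y$ are Hilbert spaces, with class {\rm(C)}.
\end{lemma}

\begin{proof}
Applying Lemma~\ref{l:JN} to each factor gives $I\colon\ell^1\times\ell^1\to E$ and $P\colon E\to c_0\times c_0$, both commuting with $\sigma$. After multiplying them by reciprocal constants, we may assume that $\|IG(\cdot)\|\le1$. Take $\psi$ from Corollary~\ref{c:psi}, with $\|P\|R$ and $\eps/4$ in place of $R$ and $\eps$. Define
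$$W(z):=z+\sigma IG(Pz)\qquad\hbox{and}\qquad K:=2\psi\circ P.$$
Then $K$ is of class (A), and
$$\scal{W(z)}{\sigma K'(z)}=2\psi'(Pz)\big(\sigma Pz+G(Pz)\big).$$
This is at least $1$ if $\|z\|\le R$, and at least $-\eps/2$ for all $z$.

Now let $\gamma(z):=1-\theta\big(s^{-1}\log(1+\|z\|^2)\big)$, where $s$ is large. Then $\gamma=1$ on a neighborhood of the ball of radius $R$, and $(1+\|z\|)\|z^*\|\le4s^{-1}\max\theta'$ for all $(z,z^*)\in\gra\partial\gamma$. Since $K$ is bounded and $\partial(\gamma K)\subseteq\gamma K'+K\partial\gamma$, the function $\gamma K$ satisfies the required inequalities for large $s$. It is of class (B).

If $X$ and $Y$ are Hilbert spaces, define $I$ and $P$ by orthonormal sequences. Then $P$ maps bounded sets to $\ell^2$--bounded sets. Since $\psi$ is tame, $\gamma K$ is of class (C).
\end{proof}

\begin{theorem}\label{t:main}
For real Banach spaces $X$ and $Y$, the following are equivalent.
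\begin{enumerate}
\item[\rm(a)] $X$ or $Y$ is finite dimensional.
\item[\rm(b)] $\gra S_K$ is $r_L$--dense for every moderate function $K$.
\item[\rm(c)] $\gra S_K$ is $r_L$--dense for every bounded Lipschitz $C^\infty$ function $K$.
\item[\rm(d)] $\gra S_K$ is $r_L$--dense for every Lipschitz function $K$ with bounded support.
\end{enumerate}
If $X$ and $Y$ are infinite dimensional Hilbert spaces then $r_L$--density fails for a function of class {\rm(C)}.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:finite}, (a) implies (b), and clearly (b) implies (c) and (d). Suppose that (a) fails. Take $W$ and $K$ from Lemma~\ref{l:test} with $R=2$ and $\eps=1$, and with $K$ in the relevant class. Let $(z,s^*)\in\gra S_K$. By the Fenchel--Young inequality,
$$\half\|s^*\|^2\ge\scal{W(z)-z}{s^*}-\half\|W(z)-z\|^2.$$
Consequently,
$$r_L(z,s^*)\ge\half\|z\|^2-\half+\scal{W(z)}{s^*}.$$
The right side is at least $\half$, both when $\|z\|\le2$ and when $\|z\|>2$. So $\gra S_K$ is not $r_L$--dense.
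\end{proof}

\begin{remark}
If $K_\rho:=\rho^2K(\cdot/\rho)$ then $\gra S_{K_\rho}=\rho\gra S_K$. So the counterexamples can have arbitrarily small supremum norm and Lipschitz constant. Those of classes (B) and (C) can also be supported in an arbitrarily small ball.
\end{remark}

The same construction removes the approximate zeros of many multifunctions at once.

\begin{corollary}\label{c:sector}
Let $X$ and $Y$ be infinite dimensional and $0<a\le b$. Then there is a function $K$ of class {\rm(A)} such that $\|z^*+s^*\|\ge\half$ whenever
$$(z,s^*)\in\gra S_K,\qquad\scal{z}{z^*}\ge a\|z\|^2\qquad\hbox{and}\qquad\|z^*\|\le b\|z\|.$$
The same is true with class {\rm(B)} and, if $X$ and $Y$ are Hilbert spaces, with class {\rm(C)}.
\end{corollary}

\begin{proof}
Let $R:=(b+2)/a>1$ and $\mu:=bR+R+1$. Let $K$ be $\mu$ times the function given by Lemma~\ref{l:test} with $\eps=1/\mu$. We have $\scal{W(z)}{z^*}\ge a\|z\|^2-b\|z\|$. If $\|z\|\le R$ then $\scal{W(z)}{z^*+s^*}\ge R+1$ and $\|W(z)\|\le R+1$. If $\|z\|>R$ then $\scal{W(z)}{z^*+s^*}\ge2\|z\|-1\ge\|z\|$ and $\|W(z)\|\le2\|z\|$. The result follows in both cases.
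\end{proof}

\begin{remark}
With $a=b=1$, all Clarke subgradients of $\half\|x\|^2-\half\|y\|^2+K(x,y)$ have norm at least $\half$. So the conclusion of Lemma~\ref{l:link} fails on {\em every} product of two infinite dimensional Banach spaces, even for a function that equals $\half\|x\|^2-\half\|y\|^2$ outside a ball.
\end{remark}

\section{Removable critical points in Hilbert spaces}\label{s:hilbert}

In this section, $H$ is a real Hilbert space, identified with its dual.

\begin{definition}
A bounded self-adjoint operator $L$ on $H$ is {\em strongly indefinite} if there are $a>0$ and closed infinite dimensional subspaces $H_+$ and $H_-$ such that $\pm\scal{Lx}{x}\ge a\|x\|^2$ for all $x\in H_\pm$. We do not require $L$ to be invertible or Fredholm.
\end{definition}

\begin{lemma}\label{l:phi}
Let $0<a\le b$. There is a function $\phi$ of class {\rm(C)} on $\ell^2\times\ell^2$ such that
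$$\|y+A\nabla\phi(y)\|\ge a/2$$
for all $y$ and all linear operators $A$ that satisfy
\begin{equation}\label{e:A}
\|A\|\le b\qquad\hbox{and}\qquad\scal{Aw}{\sigma w}\ge a\|w\|^2\ \hbox{ for all }w.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be given by Corollary~\ref{c:sector} for the constants $a/b^2$ and $1/a$. By the Lax--Milgram theorem, $A$ is invertible and $\|Aw\|\ge a\|w\|$ for all $w$. The vector $z^*:=\sigma A^{-1}y$ satisfies $\scal{y}{z^*}\ge ab^{-2}\|y\|^2$ and $\|z^*\|\le\|y\|/a$. Hence $\|A^{-1}y+\nabla\phi(y)\|\ge\half$. Now apply $A$.
\end{proof}

To verify \eqref{e:A}, we will use the following identity. If $L$ is self-adjoint and $T(w_1,w_2)=T^+w_1+T^-w_2$ then
\begin{equation}\label{e:split}
\scal{T^*LTw}{\sigma w}=\scal{LT^+w_1}{T^+w_1}-\scal{LT^-w_2}{T^-w_2}.
\end{equation}

\begin{lemma}\label{l:orth}
Let $(H_i)$ be a finite or countable family of closed infinite dimensional subspaces of $H$, and let $\mathcal N$ be a finite set of bounded self-adjoint operators. Then there are linear isometries $U_i\colon\ell^2\to H_i$ such that $U_k^*U_i=0$ and $U_k^*LU_i=0$ whenever $i\ne k$ and $L\in\mathcal N$.
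\end{lemma}

\begin{proof}
Enumerate the pairs $(i,n)$, and choose unit vectors $e_{i,n}\in H_i$ one at a time. Require each to be orthogonal to all the earlier vectors and to their images under the members of $\mathcal N$. This imposes only finitely many linear conditions at each stage. Put $U_iw:=\sum_nw_ne_{i,n}$.
\end{proof}

\begin{theorem}[On the removal of critical points]\label{t:remove}
Let $\Omega\subseteq H$ be open and $f\colon\Omega\to\RR$ be $C^r$, where $2\le r\le\infty$. Assume that
\begin{enumerate}
\item[\rm(i)] every sequence $(x_n)$ in $\Omega$ with $\nabla f(x_n)\to0$ has a subsequence that converges in $\Omega$;
\item[\rm(ii)] the Hessian $f''(x)$ is strongly indefinite at each critical point $x$ of $f$.
\end{enumerate}
Then, for each $\eps>0$, there is a $C^{r-1}$ function $h$ that vanishes outside the $\eps$--neighborhood of the critical set and satisfies
$$\sup_\Omega\big(|h|+\|\nabla h\|\big)\le\eps\qquad\hbox{and}\qquad\inf_\Omega\|\nabla(f+h)\|>0.$$
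\end{theorem}

\begin{proof}
By (i), the critical set $Z$ is compact, and $\|\nabla f\|$ is bounded away from zero outside each neighborhood of $Z$. We may assume that $Z\ne\varnothing$.

By (ii) and compactness, there are $a>0$, balls $B_1,\dots,B_m\subseteq\Omega$ and closed infinite dimensional subspaces $H_1,\dots,H_m$ with two properties. The concentric balls of half the radii cover $Z$, and $\scal{f''(x)v}{v}\ge3a\|v\|^2$ for $x\in B_i$ and $v\in H_i$. Choose smooth functions $\chi_i\colon H\to[0,1]$, supported in $B_i$, with $\max_i\chi_i=1$ on $Z$. Apply Lemma~\ref{l:orth}, taking for $\mathcal N$ a finite $(a/m^2)$--net of $f''(Z)$, and put $T^+(x):=\sum_i\chi_i(x)U_i$. For $x\in Z$ and $i\ne k$, we have $\|U_k^*f''(x)U_i\|\le a/m^2$. Therefore
$$\scal{f''(x)T^+(x)w}{T^+(x)w}\ge2a\|w\|^2\qquad(x\in Z,\ w\in\ell^2).$$
Construct $T^-(x)$ in the same way from $-f$, decreasing $a$ if necessary. Let $T(x)(w_1,w_2):=T^+(x)w_1+T^-(x)w_2$, and define
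$$y(x):=T(x)^*\nabla f(x)\qquad\hbox{and}\qquad A(x):=T(x)^*y'(x)^*.$$
On $Z$ we have $A=T^*f''T$. By \eqref{e:split}, continuity and compactness, $Z$ has an open neighborhood $O\subseteq\Omega$ on which $T$ and $y'$ are bounded and $A(x)$ satisfies \eqref{e:A} with a fixed $b$. We may take $O$ inside the $\eps$--neighborhood of $Z$.

Let $\chi\colon H\to[0,1]$ be smooth and Lipschitz, supported in $O$, and equal to $1$ on an open neighborhood $O'$ of $Z$. With $\phi$ from Lemma~\ref{l:phi}, put
$$h(x):=\rho^2\chi(x)\,\phi\big(y(x)/\rho\big).$$
Then $\sup(|h|+\|\nabla h\|)\to0$ as $\rho\to0$. So, for small $\rho$, $\|\nabla(f+h)\|$ is bounded away from zero on $\Omega\setminus O'$. On $O'$,
$$\|T^*\nabla(f+h)\|=\rho\,\big\|y/\rho+A\nabla\phi(y/\rho)\big\|\ge\rho a/2.$$
Since $T$ is bounded on $O'$, the proof is complete.
\end{proof}

\begin{remark}
Theorem~\ref{t:remove} applies to a small ball about any nondegenerate critical point of infinite index and coindex. In that situation, the contraction principle shows that the Lipschitz constant of $\nabla h$ cannot also be made arbitrarily small. Theorem~\ref{t:quad} below shows that (ii) cannot be omitted.
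\end{remark}

We return to the graphs of subdifferentials. Let $L$ be bounded and self-adjoint, and put
$$q(x):=\half\scal{Lx}{x}-\half\|x\|^2.$$
Every continuous quadratic form on $H$ can be written in this way. In a Hilbert space, $r_L(x,x^*)=\half\|x+x^*\|^2$. So, for locally Lipschitz $h$, the set $\gra\partial(q+h)$ is $r_L$--dense exactly when $\ran(L+\partial h)$ is dense \cite[Proposition 4.5]{SW}. This can fail very badly.

\begin{theorem}\label{t:nowhere}
Let $L$ be strongly indefinite and $\eps>0$.
\begin{enumerate}
\item[\rm(i)] There is a bounded $C^\infty$ function $h$, with bounded derivatives of all orders, such that $\inf_x\|Lx+\nabla h(x)\|>0$.
\item[\rm(ii)] There is a function $h$ with Lipschitz gradient such that $\sup(|h|+\|\nabla h\|)\le\eps$ and $\ran(L+\nabla h)$ is nowhere dense.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:orth} to countably many copies of $H_+$ and $H_-$, with $\mathcal N=\{L\}$. Pairing the resulting maps gives isometries $T_i\colon\ell^2\times\ell^2\to H$ $(i\ge1)$ with mutually orthogonal ranges and with $T_k^*LT_i=0$ for $i\ne k$. By \eqref{e:split}, each $T_i^*LT_i$ satisfies \eqref{e:A} with $b=\|L\|$. Take $\phi$ from Lemma~\ref{l:phi} and a summable sequence of numbers $\rho_i>0$, and put
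$$h(x):=\sum_i\rho_i^2\,\phi(T_i^*Lx/\rho_i),\quad\hbox{so that}\quad\nabla h(x)=L\sum_i\rho_iT_i\nabla\phi(T_i^*Lx/\rho_i).$$
Both series converge uniformly, and their sums are small if $\sum\rho_i$ is small. By orthogonality and Bessel's inequality, $\nabla h$ is Lipschitz. By Lemma~\ref{l:phi}, $\ran(L+\nabla h)$ lies in the closed set
$$\{w\in H\mid\|T_i^*w\|\ge\rho_ia/2\hbox{ for all }i\}.$$
For any $w\in H$, the points $w-T_iT_i^*w$ lie outside this set and converge to $w$. This proves (ii). For (i), keep only the first term of the series.
\end{proof}

\begin{theorem}\label{t:quad}
With $L$ and $q$ as above, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $L$ is invertible, and its positive or its negative spectral subspace is finite dimensional.
\item[\rm(b)] $\gra\partial(q+h)$ is stably $r_L$--dense for every Lipschitz function $h$.
\item[\rm(c)] $\gra\nabla(q+h)$ is $r_L$--dense for every Lipschitz $C^\infty$ function $h$.
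\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $w\in H$ and $g(x):=\half\scal{Lx}{x}+h(x)-\scal{x}{w}$. Split $H$ into the two spectral subspaces, and apply Lemma~\ref{l:link} to $g$ or $-g$. This gives $(x_n,x_n^*)\in\gra\partial h$ with $Lx_n+x_n^*\to w$. The sequence $(x_n^*)$ is bounded and $L$ is invertible, so $(x_n)$ is bounded too. This gives (b).

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). By Theorem~\ref{t:nowhere}(i), $L$ is not strongly indefinite, so we only have to prove that $L$ is invertible. Suppose not, and let $s:=16\max\theta'$. Choose unit vectors $e_n$ $(n\ge0)$ with $\|Le_n\|\le\frac18\exp(-(n+1)s)$, and adjust their signs so that $\scal{e_n}{e_{n+1}}\ge0$. Define a smooth curve by
$$\zeta(t):=e_n+\theta(t/s-n)(e_{n+1}-e_n)\qquad\big(ns\le t\le(n+1)s\big).$$
Then $\half\le\|\zeta\|^2\le1$, $\|\zeta'\|\le\frac18$ and $\|L\zeta(t)\|\le\frac18e^{-t}$. Let $t(x):=\half\log(1+\|x\|^2)$ and $h(x):=\scal{x}{\zeta(t(x))}$. We have $\|\nabla h(x)-\zeta(t(x))\|\le\frac18$, so $h$ is Lipschitz. Since $\|x\|\le e^{t(x)}$,
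$$\scal{Lx+\nabla h(x)}{\zeta(t(x))}\ge-\tfrac18+\half-\tfrac18=\tfrac14\quad\hbox{for all }x.$$
This contradicts (c).
\end{proof}

For $H=\RR$ and $q(x)=-\lambda x^2$, condition (a) says that $\lambda\ne\half$, in agreement with \cite[Example 3.5]{SW}.

\section{The converse of an approximate Minty type result}\label{s:converse}

By \cite[Theorem 4.2]{SW}, if $A$ is $r_L$--dense then $A-\gra(-J)$ is dense. Whether the converse holds was left open in \cite[Remark 4.3]{SW}. We will use Kwapie\'n's theorem \cite{Kw}, which implies that a Banach space $E$ is isomorphic to a Hilbert space if $E$ and $E^*$ both have type $2$.

\begin{theorem}
For a real Banach space $E$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] Every $A\subseteq E\times E^*$ for which $A-\gra(-J)$ is dense is $r_L$--dense.
\item[\rm(b)] $J$ is a single-valued bi-Lipschitz map of $E$ onto $E^*$.
\end{enumerate}
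These conditions imply that $E$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{proof}
For $(t,t^*)\in\gra J$ and $(y,y^*)\in E\times E^*$,
\begin{equation}\label{e:breg}
\begin{split}
r_L(y+t,y^*-t^*)={}&\big[j(t+y)-j(t)-\scal{y}{t^*}\big]\\
&+\big[j^*(t^*-y^*)-j^*(t^*)+\scal{t}{y^*}\big]+\scal{y}{y^*}.
\end{split}
\end{equation}
Both brackets are nonnegative. Let $\alpha(y)$ and $\beta(y^*)$ be their suprema over $(t,t^*)\in\gra J$. These two functions are convex, even and homogeneous of degree two.

(a)$\Rightarrow$(b). The set $A:=\{r_L\ge1\}$ is not $r_L$--dense, so $A-\gra(-J)$ misses a ball. For $(y,y^*)$ in that ball, the left side of \eqref{e:breg} is always less than $1$. Hence $\alpha$ and $\beta$ are each bounded on some ball. By convexity and evenness, they are bounded near $0$. So there is $c>0$ with
\begin{equation}\label{e:quadratic}
\alpha(y)\le c\|y\|^2\qquad\hbox{and}\qquad\beta(y^*)\le c\|y^*\|^2.
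\end{equation}
If $(s,s^*),(t,t^*)\in\gra J$ and $y\in E$ then
$$j(s)+\scal{y}{s^*}\le j(s+y)\le j(t)+\scal{s-t+y}{t^*}+c\|s-t+y\|^2.$$
Since $j(t)+\scal{s-t}{t^*}\le j(s)$, we obtain $\scal{y}{s^*-t^*}\le c\|s-t+y\|^2$. Optimizing over $y$ gives $\|s^*-t^*\|\le4c\|s-t\|$. The same argument with $j^*$ gives $\|s-t\|\le4c\|s^*-t^*\|$. Thus $J$ is single-valued and bi-Lipschitz. Its range is therefore closed, and it is dense by the Bishop--Phelps theorem.

(b)$\Rightarrow$(a). The brackets in \eqref{e:breg} are at most $\scal{y}{J(t+y)-t^*}$ and $\scal{t-J^{-1}(t^*-y^*)}{y^*}$, respectively. So \eqref{e:quadratic} holds for some $c$. By \eqref{e:breg}, $r_L(e+g)\to0$ as $e\to0$, uniformly for $g\in\gra(-J)$. If $a_n\in A$, $g_n\in\gra(-J)$ and $a_n-g_n\to b$, it follows that $r_L(a_n-b)\to0$.

Finally, \eqref{e:quadratic} gives $\half\|t+y\|^2+\half\|t-y\|^2\le\|t\|^2+2c\|y\|^2$ on $E$. Since $J$ is onto, the same inequality holds on $E^*$. By induction on the number of vectors, both spaces have type $2$, and Kwapie\'n's theorem applies.
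\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A. Abbondandolo and P. Majer, {\em When the Morse index is infinite}, Int. Math. Res. Not. (2004), 3839--3854.

\bibitem{AC1} D. Azagra and M. Cepedello Boiso, {\em Smooth Lipschitz retractions of starlike bodies onto their boundaries in infinite-dimensional Banach spaces}, Bull. London Math. Soc. 33 (2001), 443--453.

\bibitem{AC2} D. Azagra and M. Cepedello Boiso, {\em Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds}, Duke Math. J. 124 (2004), 47--66.

\bibitem{AJ} D. Azagra and M. Jim\'enez-Sevilla, {\em Approximation by smooth functions with no critical points on separable Banach spaces}, J. Funct. Anal. 242 (2007), 1--36.

\bibitem{BR} V. Benci and P. H. Rabinowitz, {\em Critical point theorems for indefinite functionals}, Invent. Math. 52 (1979), 241--273.

\bibitem{BS} Y. Benyamini and Y. Sternfeld, {\em Spheres in infinite-dimensional normed spaces are Lipschitz contractible}, Proc. Amer. Math. Soc. 88 (1983), 439--445.

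\bibitem{BF} R. Bonic and J. Frampton, {\em Smooth functions on Banach manifolds}, J. Math. Mech. 15 (1966), 877--898.

\bibitem{Ce} G. Cerami, {\em Un criterio di esistenza per i punti critici su variet\`a illimitate}, Istit. Lombardo Accad. Sci. Lett. Rend. A 112 (1978), 332--336.

\bibitem{Ch} K. C. Chang, {\em Variational methods for non-differentiable functionals and their applications to partial differential equations}, J. Math. Anal. Appl. 80 (1981), 102--129.

\bibitem{Cl} F. H. Clarke, {\em Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Di} J. Diestel, {\em Sequences and Series in Banach Spaces}, Springer, 1984.

\bibitem{GB} M. Garc\'\i a-Bravo, {\em Extraction of critical points of smooth functions on Banach spaces}, arXiv:1905.04087.

\bibitem{Klee} V. L. Klee, {\em Some topological properties of convex sets}, Trans. Amer. Math. Soc. 78 (1955), 30--45.

\bibitem{KS} W. Kryszewski and A. Szulkin, {\em Generalized linking theorem with an application to a semilinear Schr\"odinger equation}, Adv. Differential Equations 3 (1998), 441--472.

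\bibitem{Kw} S. Kwapie\'n, {\em Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients}, Studia Math. 44 (1972), 583--595.

\bibitem{Las} M. Lassonde, {\em Br\o ndsted--Rockafellar property of subdifferentials of prox-bounded functions}, arXiv:1306.5466.

\bibitem{LS} P. K. Lin and Y. Sternfeld, {\em Convex sets with the Lipschitz fixed point property are compact}, Proc. Amer. Math. Soc. 93 (1985), 633--639.

\bibitem{Rab} P. H. Rabinowitz, {\em Minimax Methods in Critical Point Theory with Applications to Differential Equations}, Amer. Math. Soc., 1986.

\bibitem{R1} R. T. Rockafellar, {\em On the maximal monotonicity of subdifferential mappings}, Pacific J. Math. 33 (1970), 209--216.

\bibitem{R2} R. T. Rockafellar, {\em Monotone operators associated with saddle-functions and minimax problems}, Proc. Sympos. Pure Math. 18, Part 1 (1970), 241--250.

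\bibitem{S1} S. Simons, {\em Quasidense monotone multifunctions}, arXiv:1612.02500.

\bibitem{S2} S. Simons, {\em Faces of quasidensity}, arXiv:2407.00479.

\bibitem{SW} S. Simons and X. Wang, {\em Weak subdifferentials, $r_L$--density and maximal monotonicity}, arXiv:1412.4386.

\end{thebibliography}

\end{document}
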